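# Exact Limits of Recovering Distributions from RKHS Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An RKHS embedding algorithm returns an approximate kernel mean, from which probabilities and densities must then be decoded. Kanagawa and Fukumizu (2014) stated rates for this step and asked whether they can be improved, in particular for smooth densities. We determine the worst-case limits when the kernel may be any measurable kernel bounded by one with a separable RKHS. Suppose that the kernel mean is known within distance $\varepsilon$ and that the density lies in a Hölder ball of order $s\ge0$. With the best kernel and decoder for this $\varepsilon$, the worst-case error for probabilities of rectangles in $[0,1]^d$ is asymptotic to

$$\frac{(\sqrt2/\pi)^d}{(s+1)(s+2)\cdots(s+d)}\;\varepsilon\log^d(1/\varepsilon).$$

A mixture of Gaussian kernels attains this value. For weighted samples with bounded densities and embedding error $n^{-b}$, $b<1/2$, we also find the exact constant of the decoder that sums the weights in a rectangle. When one kernel must serve all sample sizes, a series test decides the attainable rates. In particular, $n^{-b}(\log n)^d(\log\log n)^a$ can be guaranteed if and only if $a>1/2$, and for $a\le1/2$ every kernel fails at almost every rectangle. The same series decides the attainable rates for Lipschitz densities.

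## 1 Introduction

Inference with RKHS embeddings replaces a distribution $P$ on $\mathbb R^d$ by its kernel mean

$$m_P=\int k(\cdot,x)\,dP(x),$$

and typically produces an estimate $\hat m_P=\sum_{i=1}^n w_ik(\cdot,X_i)$ with real weights (Smola et al., 2007; Song et al., 2013). A user who needs a credible interval or a density value has to extract it from this estimate.

Kanagawa and Fukumizu (2014) proposed to analyze this step without reference to the algorithm that produced the weights. Their hypotheses are that the expected embedding error is $O(n^{-b})$ and that $\mathbb E\sum_iw_i^2=O(n^{-2c})$. For a Gaussian kernel they stated two rates, with $\xi>0$ arbitrary:

- $n^{-\frac{b-d(1-2c)}{1+2d}+\xi}$ for the probability of a rectangle, provided that $b>d(1-2c)$;
- $n^{-\frac{2b}{3d+2}+\xi}$ for a Lipschitz density at a point.

They left open whether smoothness of the density improves the first rate. They also pointed to the gap between the second rate and the classical one of Stone (1980).

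Their proofs compare the embedding errors at two bandwidths through their Eq. (10). That inequality does not hold for general signed measures, because the ratio of the two spectral densities is unbounded. Indeed, a single Gaussian kernel is now known to admit no Hölder inverse bound (Vayer and Gribonval, 2023; Pegoraro, 2026, Appendix F.2). We therefore use their rates only as benchmarks. We keep their hypotheses and ask what the *best bounded kernel* can deliver under them.

Several earlier results bear on this question. Kanagawa et al. (2016, Theorem 1) treat integrands in powers of an RKHS. Applied to tensor Sobolev kernels of order slightly above $1/2$, their theorem gives $n^{-b+\xi}$ for a fixed rectangle.

The discrete analogue of choosing a best kernel is the factorization norm $\gamma_2$. It is asymptotic to $(\log N)/\pi$ for the $N\times N$ triangular matrix of ones (Mathias, 1993). By tensorization it has order $\log^dN$ for boxes in a grid (Matoušek et al., 2020). This suggests the order $\log^d$. It does not give our constant, which does not tensorize.

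Pegoraro (2026) characterizes by an integral criterion the inverse bounds attainable by Lipschitz feature maps, uniformly over Hölder test functions. He realizes these bounds by sums of dilated kernels. Our series tests are of the same type, but they concern indicators and point values, allow discontinuous kernels, and hold for almost every individual target.

Finally, an iterated logarithm appears in the Toeplitz factorizations of Jacobsen and Fawaz (2025) for counting in unbounded streams. In that problem it can be removed by giving up the Toeplitz structure. In ours it cannot be removed by giving up translation invariance.

**Contributions.** First, we find the exact asymptotic error for rectangles, optimized over kernels and decoders, at every Hölder smoothness (Theorem 1). Smoothness changes only the constant, replacing $d!$ by $(s+1)\cdots(s+d)$.

Second, for $b<1/2$ we find the exact constant for the sum of the weights in a rectangle (Theorem 2). No relation between $b$, $c$ and $d$ is needed, and the constant changes its form at $c=b$.

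Third, for a kernel that does not depend on $n$, we give a necessary and sufficient condition for a rate to be attainable, both for rectangles (Theorem 3) and for Lipschitz densities (Theorem 4).

Section 2 fixes the setting. Sections 3 and 4 state the results on rectangles and densities, and Section 5 contains all proofs.

## 2 Preliminaries

### 2.1 RKHS Embeddings

**Kernels.** Let $\mathcal K$ be the set of measurable positive definite kernels $k$ on $\mathbb R^d$ that have a separable RKHS $\mathcal H_k$ and satisfy $k(x,x)\le1$ for all $x$. For a finite signed measure $\mu$, put

$$\|\mu\|_k^2:=\Big\|\int k(\cdot,x)\,d\mu(x)\Big\|_{\mathcal H_k}^2=\iint k\,d\mu\,d\mu .$$

This quantity is linear in $k$. We identify an integrable function $g$ with the measure $g\,dx$.

**Weighted samples.** Let $X_1,\dots,X_n$ be i.i.d. from a distribution $Q$. Let $w=(w_1,\dots,w_n)$ be random real weights, which may depend on $n$ and on the sample. Write $\hat P=\sum_iw_i\delta_{X_i}$, so that $\|\hat m_P-m_P\|_{\mathcal H_k}=\|\hat P-P\|_k$. For $0<b,c\le1/2$, we call $\hat P$ a *$(b,c)$-estimator* of $P$ if

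$$\mathbb E\|\hat P-P\|_k=O(n^{-b}),\qquad \mathbb E\|w\|^2=O(n^{-2c}),\tag{1}$$

where $\|w\|$ is the Euclidean norm. A *decoder* of a weighted sample is any measurable function of $(w_i,X_i)_{i\le n}$. It may depend on $k$, $Q$ and the target rectangle or point, but not on $P$.

The densities of $P$ and $Q$ are denoted by $p$ and $q$. Put $D=[-1,2]^d$. We call $(P,Q)$ *regular* if $p$ and $q$ are bounded, $p\le Cq$ for some constant $C$, and $\inf_Dp>0$. An example is $P=Q=N(0,I_d)$.

### 2.2 Rectangles and Hölder Classes

Let $\mathcal I$ be the set of rectangles $\Omega=\prod_{i=1}^d[u_i,v_i]$ with $0\le u_i\le v_i\le1$, and let $\chi_\Omega$ be the indicator of $\Omega$. "Almost every $\Omega$" refers to Lebesgue measure on the pairs $(u,v)$.

Put $\|f\|_{C^0}=\|f\|_\infty$, with no continuity required. For $s=l+a$, where $l\ge0$ is an integer and $0<a\le1$, let $\|f\|_{C^s}$ be the maximum of the sup norms of the derivatives up to order $l$ and the $a$-Hölder seminorms of those of order $l$. Let $\mathcal P_s(M)$ be the set of distributions on $\mathbb R^d$ whose densities satisfy $\|p\|_{C^s}\le M$.

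### 2.3 Mixtures of Gaussian Kernels

Write $k_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$. For $y\in[0,\infty)^d$, define

$$|y|_s=\sum_{i=1}^dy_i+s\max_iy_i,\qquad \Delta_s=\{y\in[0,\infty)^d:|y|_s\le1\}.$$

On the part of $\Delta_s$ where $y_1\ge\dots\ge y_d$, substitute $z_i=y_i-y_{i+1}$ with $y_{d+1}=0$. This part becomes the simplex $\{z\ge0:\sum_i(s+i)z_i\le1\}$. By symmetry, $\Delta_s$ has volume

$$V_s=\frac1{(s+1)(s+2)\cdots(s+d)}.$$

For $L\ge1$, put $L'=L+(d+s)(2\sqrt L+1)$, and let $Y$ be uniform on $L'\Delta_s-\sqrt L\,(1,\dots,1)$. Define

$$A_{s,L}(x,x')=\mathbb E\exp\Big(-\sum_{i=1}^de^{2Y_i}(x_i-x_i')^2\Big).\tag{2}$$

This kernel belongs to $\mathcal K$. It averages anisotropic Gaussian kernels whose log-bandwidths are uniform on a polytope.

## 3 Main Theorem

Throughout, $d$ is fixed and

$$C^*_s:=\Big(\frac{\sqrt2}{\pi}\Big)^dV_s .$$

The smallest error that can be guaranteed from an embedding of accuracy $\varepsilon$ is

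$$R_s(\varepsilon)=\inf_{k\in\mathcal K}\ \inf_T\ \sup\ |T(\hat m,\Omega)-P(\Omega)|.$$

Here $T$ ranges over all maps $\mathcal H_k\times\mathcal I\to\mathbb R$. The supremum is over $P\in\mathcal P_s(M)$, $\Omega\in\mathcal I$, and $\hat m\in\mathcal H_k$ with $\|\hat m-m_P\|_{\mathcal H_k}\le\varepsilon$.

**Theorem 1.** *For every $s\ge0$ and $M>0$,*

$$R_s(\varepsilon)=(C^*_s+o(1))\,\varepsilon\log^d(1/\varepsilon)\qquad(\varepsilon\to0).$$

*This value is attained by the kernel $A_{s,\log(1/\varepsilon)}$ with a linear decoder $T(\hat m,\Omega)=\langle\hat m,F_\Omega\rangle$.*

The function $F_\Omega$ is a smoothed indicator, constructed in Lemma 1. For $d\ge2$, the constant is smaller than the $d$-th power of the one-dimensional constant; at $s=0$ the ratio is $d!$. The reason is that the kernel need not resolve fine scales in all coordinates at once.

For weighted samples, the theorem takes the following form.

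**Corollary 1.** *Let $0<b<1/2$ and use the kernel $A_{s,b\log n}$. If $P\in\mathcal P_s(M)$ and the expected embedding error is at most $n^{-b}$, then*

$$\mathbb E\sup_{\Omega\in\mathcal I}\Big|\sum_iw_iF_\Omega(X_i)-P(\Omega)\Big|\le(C_s^*b^d+o(1))\,n^{-b}(\log n)^d,$$

*uniformly in $P$ and the weights. No sequence of kernels in $\mathcal K$ and decoders gives such a uniform guarantee with a smaller constant, even for the weights $w_i=1/n$.*

### 3.1 Sums of Weights - The Exact Constant

Kanagawa and Fukumizu (2014) estimate $P(\Omega)$ by $\hat P(\Omega)=\sum_{X_i\in\Omega}w_i$. To identify the constant for this decoder, we allow a kernel $k^{(n)}$ for each $n$ and normalize Eq. (1) as

$$\mathbb E\|\hat P-P\|_{k^{(n)}}\le n^{-b}\ \text{ for large }n,\qquad\mathbb E\|w\|^2=O(n^{-2c}).\tag{3}$$

**Theorem 2.** *Let $0<b<1/2$, $0<c\le1/2$ and $\kappa=\min\{1,\,1+2b-2c\}$.*

*(i) There are mixtures of Gaussian kernels $k^{(n)}\in\mathcal K$ such that, for all $P,Q$ with bounded densities and all weights satisfying Eq. (3),*

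$$\mathbb E\sup_{\Omega\in\mathcal I}|\hat P(\Omega)-P(\Omega)|\le(C_0^*\kappa^d+o(1))\,n^{-b}(\log n)^d.$$

*(ii) For every sequence $k^{(n)}\in\mathcal K$ and every regular pair $(P,Q)$, there are weights satisfying Eq. (3) and nonrandom $\Omega_n\in\mathcal I$ such that*

$$\mathbb E|\hat P(\Omega_n)-P(\Omega_n)|\ge(C_0^*\kappa^d-o(1))\,n^{-b}(\log n)^d.$$

Thus neither $d$ nor $c$ affects the power of $n$. Part (ii) applies to Gaussian $P$ and $Q$, so for this decoder smoothness does not even improve the constant. Compared with Corollary 1 at $s=0$, summing the weights loses the factor $(\kappa/b)^d\ge2^d$.

### 3.2 A Fixed Kernel - The Series Test

We now require one kernel for all $n$. For a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$, put

$$S(\psi)=\sum_{n\ge2}\frac1{n\log n\;\psi(n)^2},\qquad\rho_n=n^{-b}(\log n)^d\,\psi(n).$$

**Theorem 3.** *(i) Suppose that $S(\psi)<\infty$. There is a mixture of Gaussian kernels $k^\psi\in\mathcal K$ such that, for all $0<b,c\le1/2$ and all $P,Q$ with bounded densities, every $(b,c)$-estimator satisfies*

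$$\mathbb E\sup_{\Omega\in\mathcal I}|\hat P(\Omega)-P(\Omega)|=O(\rho_n).$$

*Suppose instead that $S(\psi)=\infty$, and fix any $k\in\mathcal K$ and $0<b\le1/2$.*

*(ii) For every regular pair $(P,Q)$, there is a single $(b,1/2)$-estimator with nonnegative weights such that*

$$\limsup_{n\to\infty}\rho_n^{-1}\,\mathbb E|\hat P(\Omega)-P(\Omega)|=\infty\quad\text{for almost every }\Omega\in\mathcal I.$$

*(iii) Let $Q=N(0,I_d)$. For almost every $\Omega\in\mathcal I$ and every sequence of decoders $T_n$, there are a distribution $P$ and a $(b,1/2)$-estimator of $P$ with nonnegative weights such that*

$$\limsup_{n\to\infty}\rho_n^{-1}\,\mathbb E|T_n-P(\Omega)|=\infty.$$

*The density of $P$ can be taken to have bounded derivatives of all orders.*

In particular, a fixed kernel can guarantee $n^{-b}(\log n)^d(\log\log n)^a$ exactly when $a>1/2$.

All our lower bounds describe what Eq. (1) or Eq. (3) can guarantee. A particular estimator, such as the empirical distribution, may do better because it has further structure. Likewise, the upper bounds require the embedding error to be controlled for the kernel that is actually used.

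## 4 Recovery of the Density

Let $J_h(x)=\pi^{-d/2}h^{-d}\exp(-\|x\|^2/h^2)$. The density estimator of Kanagawa and Fukumizu (2014) is $\sum_iw_iJ_h(X_i-x_0)$. For $0<b\le1/2$ and $\psi$ as above, put

$$\beta_n=\big(n^{-b}\sqrt{\log n}\;\psi(n)\big)^{1/(d+1)}.$$

**Theorem 4.** *(i) Suppose that $S(\psi)<\infty$ and use the kernel $k^\psi$ of Theorem 3. There are bandwidths $h_n$ such that, whenever $p$ is Lipschitz and $\mathbb E\|\hat P-P\|_{k^\psi}=O(n^{-b})$,*

$$\mathbb E\sup_{x_0\in\mathbb R^d}\Big|\sum_iw_iJ_{h_n}(X_i-x_0)-p(x_0)\Big|=O(\beta_n).$$

*(ii) Suppose that $S(\psi)=\infty$. Let $k\in\mathcal K$ and $Q=N(0,I_d)$. For almost every $x_0\in[0,1]^d$ and every sequence of decoders $T_n$, there are a distribution $P$ with a bounded Lipschitz density and a $(b,1/2)$-estimator of $P$ with nonnegative weights such that*

$$\limsup_{n\to\infty}\beta_n^{-1}\,\mathbb E|T_n-p(x_0)|=\infty.$$

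The supremum of the attainable exponents is therefore $b/(d+1)$, and it is not attained. At $b=1/2$ it equals $1/(2d+2)$. This lies strictly between the exponent $1/(3d+2)$ stated by Kanagawa and Fukumizu and the exponent $1/(d+2)$ for direct sampling (Stone, 1980). Under Eq. (1), no kernel or decoder closes the remaining gap.

## 5 Proofs

The letter $C$ denotes constants that do not depend on $n$, $L$ or frequency indices. We write $\mathcal Ff(\xi)=\int e^{-\mathrm i\xi\cdot x}f(x)\,dx$ and $\langle t\rangle=\max\{1,|t|\}$, and we put $y(\xi)=(\log\langle\xi_i\rangle)_{i\le d}$.

### 5.1 Proof of Theorem 1

The upper bound uses a hyperbolic cross approximation of the indicator; see Dũng et al. (2018) for this technique.

**Lemma 1.** *Let $s\ge0$ and $L\ge1$. There are functions $F_\Omega$ with the following properties, uniformly in $\Omega\in\mathcal I$.*

*(a) $\mathcal FF_\Omega=\theta\,\mathcal F\chi_\Omega$, where $\theta$ does not depend on $\Omega$, $0\le\theta\le1$, and $\theta(\xi)=0$ unless $|y(\xi)|_s\le L+d+s$.*

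*(b) $\|F_\Omega\|_\infty\le C$, and $|\int(\chi_\Omega-F_\Omega)f|\le CL^{d-1}e^{-L}\|f\|_{C^s}$ for all $f$.*

*(c) $F_\Omega$ lies in the RKHS of $A_{s,L}$, with norm at most $(C_s^*+o(1))L^d$ as $L\to\infty$.*

*Proof.* Let $\omega$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-e,e]$. Put $\omega_0=\omega$ and $\omega_j(t)=\omega(e^{-j}t)-\omega(e^{1-j}t)$ for $j\ge1$. These functions are nonnegative and sum to one, and $\omega_j(t)=0$ for $|t|>e^{j+1}$.

For $I=[u,v]\subset[0,1]$, define $f_{I,j}$ by $\mathcal Ff_{I,j}=\omega_j\mathcal F\chi_I$. For $j\ge1$,

$$f_{I,j}(x)=\Psi(e^j(x-u))-\Psi(e^j(x-v)),\qquad\mathcal F\Psi(t)=\frac{\omega(t)-\omega(et)}{\mathrm it}.$$

The function $\Psi$ is a real odd Schwartz function, and all its moments vanish. In particular, $|\Psi(x)|\le C\min\{|x|,|x|^{-1}\}$. Consequently,

$$\sum_{j\ge0}|f_{I,j}(x)|\le C,\qquad\|f_{I,j}\|_{L_1}\le Ce^{-j},\qquad\Big|\int f_{I,j}f\Big|\le Ce^{-j(1+s)}\|f\|_{C^s}.\tag{4}$$

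For $s>0$ and $j\ge1$, the last bound follows by subtracting the Taylor polynomials of $f$ at $u$ and at $v$. In the other cases it follows from the second bound.

For $\Omega=\prod_iI_i$ and $j\in\{0,1,\dots\}^d$, let $f_{\Omega,j}(x)=\prod_if_{I_i,j_i}(x_i)$. Then $\sum_jf_{\Omega,j}=\chi_\Omega$ in $L_1$. Define

$$F_\Omega=\sum_{|j|_s\le L}f_{\Omega,j}.$$

Property (a) holds with $\theta(\xi)=\sum_{|j|_s\le L}\prod_i\omega_{j_i}(\xi_i)$, and Eq. (4) gives $\|F_\Omega\|_\infty\le C$.

Integrating first in a coordinate where $j_i$ is largest, we obtain $|\int f_{\Omega,j}f|\le Ce^{-|j|_s}\|f\|_{C^s}$. At most $(t+2)^{d-1}$ indices satisfy $t<|j|_s\le t+1$, since $j_1,\dots,j_{d-1}$ then determine $j_d$. Summing over $|j|_s>L$ proves (b).

For (c), let $\varphi$ be the density of $N(0,2)$. The kernel has the representation $A_{s,L}(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}\sigma(\xi)\,d\xi$, where

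$$\sigma(\xi)=\mathbb E\prod_ie^{-Y_i}\varphi(e^{-Y_i}\xi_i).$$

If $\theta(\xi)\ne0$, the cube $y(\xi)+[-\sqrt L,\sqrt L]^d$ lies in the support of $Y$, by the choice of $L'$. Restrict the expectation to this cube and use $\varphi(e^{-Y_i}\xi_i)\ge\varphi(e^{-Y_i}\langle\xi_i\rangle)$. This gives

$$\sigma(\xi)\ge\frac1{V_sL'^d}\prod_i\Big(\frac1{\langle\xi_i\rangle}\int_{e^{-\sqrt L}}^{e^{\sqrt L}}\varphi\Big)=\frac{1-o(1)}{2^dV_sL^d\prod_i\langle\xi_i\rangle}.\tag{5}$$

An interval $I$ of length $\lambda\le1$ has $|\mathcal F\chi_I(t)|^2=2(1-\cos\lambda t)/t^2\le1$. The integrals of $(\cos z)/z$ over compact subintervals of $(0,\infty)$ are uniformly bounded below. Hence, for $0\le a<a'$ and uniformly in $\lambda$,

$$\int_{\log\langle t\rangle\in[a,a']}\langle t\rangle\,|\mathcal F\chi_I(t)|^2dt\le4(a'-a)+C.$$

Cover $\Delta_s$ by finitely many boxes in $[0,\infty)^d$ whose total volume is arbitrarily close to $V_s$. Dilate them by $L+d+s$ and apply the last bound in each coordinate. By (a),

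$$\int|\mathcal FF_\Omega(\xi)|^2\prod_i\langle\xi_i\rangle\,d\xi\le(1+o(1))\,4^dV_sL^d.\tag{6}$$

For a finite signed measure $\mu$ we have $\|\mu\|_{A_{s,L}}^2=\int|\mathcal F\mu|^2\sigma$. Fourier inversion and the Cauchy–Schwarz inequality therefore give

$$\Big|\int F_\Omega\,d\mu\Big|^2\le\|\mu\|_{A_{s,L}}^2\cdot(2\pi)^{-2d}\int\frac{|\mathcal FF_\Omega|^2}{\sigma}.$$

By Eqs. (5) and (6), the last factor is at most

$$(1+o(1))(2\pi)^{-2d}\,8^dV_s^2L^{2d}=(C_s^*+o(1))^2L^{2d}.$$

The Riesz representation theorem now yields (c). □

The lower bounds average over translates of conjugate Dirichlet kernels. This adapts the Hilbert matrix argument of Kwapień and Pełczyński (1970) and the trace duality for $\gamma_2$ (Lee et al., 2008). We first record the identities that all of them use.

Let $\zeta_0$ be the indicator of $[0,1)^d$. For $0<\delta<1/2$, let $\zeta_\delta$ be its convolution with a smooth probability density supported in $[-\delta,\delta]^d$. Each $\zeta=\zeta_\delta$ takes values in $[0,1]$, is supported in $D$, equals one on $(\delta,1-\delta)^d$, and satisfies $\sum_{z\in\mathbb Z^d}\zeta(\cdot+z)=1$. In particular, $\int\zeta G=\int_{[0,1]^d}G$ for bounded $\mathbb Z^d$-periodic $G$.

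Given $k\in\mathcal K$, consider the following vectors in the complexification of $\mathcal H_k$:

$$\phi_\nu=\int\zeta(x)e^{-2\pi\mathrm i\nu\cdot x}k(\cdot,x)\,dx,\qquad\nu\in\mathbb Z^d.$$

They are the Fourier coefficients of the periodic map $x\mapsto\sum_z\zeta(x+z)k(\cdot,x+z)$, whose values have norm at most one. Hence

$$\sum_\nu\|\phi_\nu\|^2\le1.\tag{7}$$

For a finite set $\Gamma\subset\{1,2,\dots\}^d$, put $\Gamma^\pm=\{\nu\in\mathbb Z^d:(|\nu_i|)_i\in\Gamma\}$ and

$$G_{\Gamma,t}(x)=\sum_{\nu\in\Gamma}\prod_i2\sin2\pi\nu_i(t_i-x_i),$$

$$G_{\Gamma,u,v}(x)=\sum_{\nu\in\Gamma}\prod_i\big[2\sin2\pi\nu_i(v_i-x_i)-2\sin2\pi\nu_i(u_i-x_i)\big].$$

Both have mean zero over a period. With $\epsilon_\nu=\prod_i(-\mathrm i\operatorname{sgn}\nu_i)$, the embeddings of $\zeta G_{\Gamma,t}$ and $\zeta G_{\Gamma,u,v}$ are

$$\sum_{\nu\in\Gamma^\pm}\epsilon_\nu e^{2\pi\mathrm i\nu\cdot t}\phi_\nu\qquad\text{and}\qquad\sum_{\nu\in\Gamma^\pm}\epsilon_\nu\prod_i\big(e^{2\pi\mathrm i\nu_iv_i}-e^{2\pi\mathrm i\nu_iu_i}\big)\phi_\nu.$$

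The products in the second sum are orthogonal in $L_2([0,1]^{2d})$ and have squared norm $2^d$. Therefore

$$\int_{[0,1]^d}\|\zeta G_{\Gamma,t}\|_k^2\,dt=\sum_{\nu\in\Gamma^\pm}\|\phi_\nu\|^2,\qquad\int_{[0,1]^{2d}}\|\zeta G_{\Gamma,u,v}\|_k^2\,du\,dv\le2^d.\tag{8}$$

We also need two one-dimensional facts, the second of which follows by summation by parts. For $1\le a<a'$,

$$\int_u^v2\sin2\pi\nu(t-x)\,dx=\frac{\cos2\pi\nu(t-v)-\cos2\pi\nu(t-u)}{\pi\nu},\qquad\Big|\sum_{a\le\nu<a'}\frac{\cos2\pi\nu\lambda}\nu\Big|\le\frac1{|\sin\pi\lambda|}.\tag{9}$$

**Lemma 2.** *Let $s\ge0$ and $0<\tau<1$. There are $L_0$ and $C$, depending only on $d,s,\tau$, with the following property. For every $L\ge L_0$ and $k\in\mathcal K$, there are $\Omega\in\mathcal I$ and a smooth function $g$ supported in $D$ such that*

$$\int g=0,\qquad\|g\|_k\le1,\qquad\int_\Omega g\ge(1-\tau)C_s^*L^d,\qquad\|g\|_{C^s}+\|g\|_{L_2}^2\le CL^de^L.$$

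*Proof.* Choose $\delta>0$ with $\sqrt{1-6d\delta}>1-\tau$. Let $\zeta=\zeta_\delta$ and $\Gamma=\{\nu:(\log\nu_i)_i\in L\Delta_s\}$.

The pairs $(u,v)\in(\delta,1-\delta)^{2d}$ with $|u_i-v_i|\ge\delta$ for all $i$ form a set of measure at least $1-6d\delta$. By Eq. (8), one of them satisfies

$$\|\zeta G_{\Gamma,u,v}\|_k^2\le\frac{2^d}{1-6d\delta}.$$

Exchanging $u_i$ and $v_i$ only changes the sign of $G_{\Gamma,u,v}$, so we may assume that $\lambda_i:=v_i-u_i\in[\delta,1-\delta]$. Put

$$\Omega=\prod_i[u_i,v_i],\qquad g=2^{-d/2}\sqrt{1-6d\delta}\;\zeta G_{\Gamma,u,v}.$$

Then $\int g=0$ and $\|g\|_k\le1$. Since $\zeta=1$ on $\Omega$, Eq. (9) gives

$$\int_\Omega g=\sqrt{1-6d\delta}\,\Big(\frac{\sqrt2}\pi\Big)^d\sum_{\nu\in\Gamma}\prod_i\frac{1-\cos2\pi\nu_i\lambda_i}{\nu_i}.$$

All terms are nonnegative. By Eq. (9), the sum of the $i$-th factor over $e^{aL}\le\nu_i<e^{a'L}$ is $(a'-a)L+O(1/\delta)$ for $0\le a<a'$. Approximating $\Delta_s$ from inside by finitely many disjoint half-open boxes shows that the sum over $\Gamma$ is at least $(V_s-o(1))L^d$, uniformly in $\lambda_i\in[\delta,1-\delta]$. This proves the third assertion.

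After multiplication by $\zeta$, the term with index $\nu$ has $C^s$ norm at most $C(\max_i\nu_i)^s$. Moreover,

$$|\Gamma|\le\sum_{\nu\in\Gamma}(\max_i\nu_i)^s\le\sum_{\nu\in\Gamma}\frac{e^L}{\nu_1\cdots\nu_d}\le e^L(1+L)^d.$$

This bounds $\|g\|_{C^s}$. Orthogonality over a period gives $\|g\|_{L_2}^2\le C|\Gamma|$, which completes the proof. □

*Proof of Theorem 1.* For the upper bound, let $L=\log(1/\varepsilon)$. By Lemma 1,

$$|\langle\hat m,F_\Omega\rangle-P(\Omega)|\le|\langle\hat m-m_P,F_\Omega\rangle|+\Big|\int(F_\Omega-\chi_\Omega)p\Big|\le(C_s^*+o(1))L^d\varepsilon+CML^{d-1}\varepsilon.$$

For the lower bound we use the two-point argument of optimal recovery (see Donoho, 1994). Let $P_0$ be a Gaussian distribution wide enough that its density satisfies $\|p_0\|_{C^s}\le M/2$. Given $k$ and $\tau$, apply Lemma 2 with $L=(1-\tau)\log(1/\varepsilon)$.

Then $\|\varepsilon g\|_{C^s}\le C\varepsilon^\tau L^d\to0$, uniformly in $k$. For small $\varepsilon$, the functions $p_0\pm\varepsilon g$ are thus densities of distributions $P_\pm\in\mathcal P_s(M)$. The input $\hat m=m_{P_0}$ is within $\varepsilon$ of both $m_{P_+}$ and $m_{P_-}$. For one of these two distributions, any $T$ has error at least

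$$\tfrac12\big(P_+(\Omega)-P_-(\Omega)\big)=\varepsilon\int_\Omega g\ge(1-\tau)^{d+1}C_s^*\,\varepsilon\log^d(1/\varepsilon).$$

Since $\tau$ is arbitrary, the theorem follows. □

### 5.2 Proof of Corollary 1

*Proof.* Apply Lemma 1 with $L=b\log n$. The error is at most $(C_s^*+o(1))L^d\|\hat P-P\|_{A_{s,L}}+CML^{d-1}n^{-b}$ for every $\Omega$. Taking expectations gives the upper bound.

For the converse, construct $P_\pm$ as above with $\varepsilon=n^{-b}-n^{-1/2}=(1-o(1))n^{-b}$. Take $Q=P_0$ and $w_i=1/n$. Then $\mathbb E\|\hat P-P_\pm\|_k\le n^{-1/2}+\varepsilon=n^{-b}$. The decoder has the same law for both signs, so its expected error is at least $\varepsilon\int_\Omega g$ for one of them. □

### 5.3 Proof of Theorem 2

To pass from $F_\Omega$ to $\chi_\Omega$, we must control their difference at the sample points.

**Lemma 3.** *Let $P,Q$ have bounded densities, let $\mathbb E\|w\|^2=O(1)$, and put $\mu=\hat P-P$. Fix $0<\kappa\le1$. If $\kappa\log n\le L\le2\log n$ and $0<\gamma\le n^{-6}$, then*

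$$\begin{aligned}\mathbb E\sup_{\Omega\in\mathcal I}|\mu(\Omega)|\le{}&(C_0^*+o(1))L^d\,\mathbb E\|\mu\|_{A_{0,L}}\\&+Cn^{\frac{1-\kappa}2}(\log n)^{\frac d2}\min\big\{\mathbb E\|w\|,\ \mathbb E\|\mu\|_{k_\gamma}\big\}+Cn^{-\kappa}(\log n)^{d-1}.\end{aligned}$$

*Proof.* Apply Lemma 1 with $s=0$, and put $r_\Omega=\chi_\Omega-F_\Omega$. Then $|r_\Omega|\le B$ for a constant $B$, and

$$\|r_\Omega\|_{L_1}\le Cn^{-\kappa}(\log n)^{d-1}.\tag{10}$$

Let $E_n$ be the event on which the following three conditions hold.

1. Any two sample points are more than $n^{-5}$ apart.
2. Any two sample points in $[0,1]^d$ differ by more than $n^{-5}$ in every coordinate.
3. Every $\Omega\in\mathcal I$ with endpoints in $n^{-5}\mathbb Z$ satisfies
$$\sum_ir_\Omega(X_i)^2\le2n\int r_\Omega^2\,dQ+(10d+3)B^2\log n.$$

Since $q$ is bounded, the first two conditions fail with probability $O(n^{-3})$. For the third, apply $\mathbb Ee^Z\le e^{2\mathbb EZ}$, valid for $0\le Z\le1$, to $Z=r_\Omega(X_i)^2/B^2$. By Markov's inequality, each of the $O(n^{10d})$ rectangles fails with probability at most $n^{-10d-3}$. Hence $\Pr(E_n^c)=O(n^{-3})$.

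Assume that $E_n$ holds. Given $\Omega\in\mathcal I$, round its endpoints to the grid to obtain $\Omega'\in\mathcal I$. The symmetric difference lies in $2d$ slabs of the unit cube, each of width at most $n^{-5}$, so it contains at most $2d$ sample points. By Lemma 1(a), the support of $\theta$ has volume at most $CL^de^L\le Cn^3$. Fourier inversion thus gives $\|F_\Omega-F_{\Omega'}\|_\infty\le Cn^{-2}$. Combining these facts with condition 3 and Eq. (10), we obtain

$$\sup_{\Omega\in\mathcal I}\sum_ir_\Omega(X_i)^2\le Cn^{1-\kappa}(\log n)^d.\tag{11}$$

By condition 1, the Gram matrix of $k_\gamma$ has unit diagonal and off-diagonal entries at most $e^{-n^2}$. Its smallest eigenvalue is therefore at least $1/4$. Also, $\|P\|_{k_\gamma}^2\le\|p\|_\infty(\sqrt\pi\gamma)^d$. Hence

$$\|w\|\le2\|\hat P\|_{k_\gamma}\le2\|\mu\|_{k_\gamma}+Cn^{-3}\qquad\text{on }E_n.\tag{12}$$

Now write

$$\mu(\Omega)=\int F_\Omega\,d\mu+\sum_iw_ir_\Omega(X_i)-\int r_\Omega\,dP.$$

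On $E_n$, bound the first term by Lemma 1(c) and the third by Eq. (10). Bound the second by the Cauchy–Schwarz inequality and Eq. (11), with or without Eq. (12).

On $E_n^c$, use $|\mu(\Omega)|\le1+\sqrt n\|w\|$. By the Cauchy–Schwarz inequality, this event contributes $O(1/n)$ to the expectation. That contribution and the remainder in Eq. (12) are absorbed by the last term of the assertion. □

For the lower bounds, let $(P,Q)$ be regular and let $g$ be bounded and supported in $D$. Define

$$w_i=\frac{p(X_i)+g(X_i)}{n\,q(X_i)}.\tag{13}$$

Then $\hat P$ is unbiased for the measure $(p+g)\,dx$. By independence, the variance of its embedding is at most $\mathbb E\|w\|^2$. Thus, with $C$ depending only on $(P,Q)$,

$$\mathbb E\|w\|^2\le\frac{C(1+\|g\|_{L_2}^2)}n,\quad\ \mathbb E\|\hat P-P\|_k\le\|g\|_k+(\mathbb E\|w\|^2)^{\frac12},\quad\ \mathbb E|\hat P(\Omega)-P(\Omega)|\ge\Big|\int_\Omega g\Big|.\tag{14}$$

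*Proof of Theorem 2.* Note that $(1-\kappa)/2=\max\{b,c\}-b$ and $\kappa\ge2b$.

(i) For large $n$, put $\delta_n=(\log n)^{-1/2}$ and

$$k^{(n)}=(1-\delta_n)A_{0,\kappa\log n}+\delta_nk_{n^{-6}}.$$

Apply Lemma 3 with $L=\kappa\log n$ and $\gamma=n^{-6}$. By Eq. (3), its first term is at most $(C_0^*\kappa^d+o(1))n^{-b}(\log n)^d$. The minimum is $O(\delta_n^{-1/2}n^{-\max\{b,c\}})$, so the second term is $O(n^{-b}(\log n)^{d/2+1/4})$. This term and the third are both $o(n^{-b}(\log n)^d)$.

(ii) Fix $\tau\in(0,1)$. Let $g_n$ and $\Omega_n$ be given by Lemma 2 for the kernel $k^{(n)}$, with $s=0$ and $L=(1-\tau)\kappa\log n$. Use Eq. (13) with $g=(1-\tau)n^{-b}g_n$. Then

$$\|g\|_{L_2}^2/n\le Cn^{-2\max\{b,c\}-\tau\kappa}(\log n)^d.$$

By Eq. (14), $\mathbb E\|w\|^2\le C/n+o(n^{-2\max\{b,c\}})$, where $C$ does not depend on $\tau$. This is $O(n^{-2c})$, and it is $o(n^{-2b})$ because $b<1/2$. Since $\|g\|_{k^{(n)}}\le(1-\tau)n^{-b}$, Eq. (3) holds.

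The expected error at $\Omega_n$ is at least $(1-\tau)^{d+2}C_0^*\kappa^dn^{-b}(\log n)^d$. Letting $\tau$ tend to zero sufficiently slowly with $n$ proves the claim. □

### 5.4 Proof of Theorem 3

The next lemma turns a sequence of perturbations into one distribution on which a given sequence of decoders fails. Let $\Lambda$ denote either $g\mapsto\int_\Omega g$ or $g\mapsto g(x_0)$.

**Lemma 4.** *Let $k\in\mathcal K$, $0<b\le1/2$, $Q=N(0,I_d)$ and $z_n>0$. Let $\Sigma$ be a nonempty set of positive integers. Suppose that there are integers $n_l\to\infty$ and smooth functions $g_l$ supported in $D$ such that*

$$\int g_l=0,\qquad\|g_l\|_k\le n_l^{-b},\qquad\|g_l\|_{C^s}\to0\ \ (s\in\Sigma),\qquad|\Lambda g_l|/z_{n_l}\to\infty.$$

*Then for every sequence of decoders $T_n$, there are a density $p$ with $\|p\|_{C^s}<\infty$ for all $s\in\Sigma$ and a $(b,1/2)$-estimator of it with nonnegative weights such that $\limsup_nz_n^{-1}\mathbb E|T_n-\Lambda p|=\infty$.*

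*Proof.* The numbers $\Lambda g_l$ tend to zero and are eventually nonzero. After passing to a subsequence, we may therefore assume that

$$n_{l+1}^{-b}\le\tfrac12n_l^{-b},\qquad|\Lambda g_{l+1}|\le\tfrac13|\Lambda g_l|,\qquad\sum_l\|g_l\|_\infty\le\inf_Dq,$$

and that $\sum_l\|g_l\|_{C^s}<\infty$ for all $s\in\Sigma$. For signs $\sigma_l=\pm1$, put

$$p=q+\sum_l\sigma_lg_l,\qquad p^{(n)}=q+\sum_{l:\,n_l<n}\sigma_lg_l,\qquad w_i=\frac{p^{(n)}(X_i)}{n\,q(X_i)}.$$

Then $p$ is a density with the required smoothness, and $0\le w_i\le2/n$. Moreover,

$$\mathbb E\|\hat P-P\|_k\le2n^{-1/2}+\sum_{l:\,n_l\ge n}n_l^{-b}\le4n^{-b}.$$

The law of $T_{n_l}$ depends only on $\sigma_1,\dots,\sigma_{l-1}$. By the triangle inequality, we can choose the signs successively so that

$$\mathbb E|T_{n_l}-\Lambda p^{(n_l)}-\sigma_l\Lambda g_l|\ge|\Lambda g_l|.$$

The later perturbations change $\Lambda p$ by at most $|\Lambda g_l|/2$. Hence $\mathbb E|T_{n_l}-\Lambda p|\ge|\Lambda g_l|/2$. □

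*Proof of Theorem 3.* Put $N_r=2^{2^r}$ for $r\ge1$. The sum of $1/(n\log n)$ over $N_r\le n<N_{r+1}$ lies between two positive constants. Since $\psi$ is nondecreasing,

$$S(\psi)<\infty\iff\sum_r\psi(N_r)^{-2}<\infty.\tag{15}$$

(i) Replacing $\psi(n)$ by $\min\{\psi(n),\log(en)\}$ keeps the series finite, so we may assume that $\psi(n)\le\log(en)$. With $Z=\sum_r\psi(N_r)^{-2}$, define

$$k^\psi=\frac1{3Z}\sum_{r\ge1}\frac1{\psi(N_r)^2}\Big(A_{0,\log N_{r+1}}+k_{N_{r+1}^{-6}}+2^{-r}\sum_{j=1}^{2^r}k_{2^{-j}}\Big).\tag{16}$$

This kernel is continuous and belongs to $\mathcal K$. Its third component is needed only for Theorem 4.

For $N_r\le n<N_{r+1}$, take $L=\log N_{r+1}\in[\log n,2\log n]$ and $\gamma=N_{r+1}^{-6}$. Both $\|\mu\|_{A_{0,L}}$ and $\|\mu\|_{k_\gamma}$ are at most $C\psi(n)\|\mu\|_{k^\psi}$. Lemma 3 with $\kappa=1$ gives the assertion.

For (ii) and (iii), let $\Gamma_r=\{N_r,\dots,N_{r+1}-1\}^d$ and

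$$\alpha_r(t)=\|\zeta G_{\Gamma_r,t}\|_k+1/r.$$

The sets $\Gamma_r$ are disjoint. By Eqs. (7) and (8), $\sum_r\alpha_r(t)^2<\infty$ for almost every $t\in[0,1]^d$. This holds simultaneously for the countably many cutoffs $\zeta_\delta$ with rational $\delta\in[0,1/2)$.

Call $\Omega$ *typical* if $0<u_i<v_i<1$ for all $i$ and its corner $v$ is such a point. Almost every rectangle is typical. Since $S(\psi)=\infty$, Eq. (15) implies that for a typical rectangle,

$$\liminf_{r\to\infty}\alpha_r(v)\,\psi(N_{r+a})=0\qquad\text{for every integer }a\ge1.\tag{17}$$

Suppose that $\max_i|t_i-v_i|\le1/N_{r+1}$. Then $0\le1-\cos2\pi\nu(t_i-v_i)\le2\pi\nu/N_{r+1}$. Also, $t_i-u_i$ stays away from the integers for large $r$. Eq. (9) therefore gives, uniformly over these $t$,

$$\int_\Omega G_{\Gamma_r,t}=\prod_{i=1}^d\Big(\frac{2^r\log2}\pi+O(1)\Big)\ge c_02^{rd}\qquad\text{for large }r,\tag{18}$$

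where $c_0>0$ depends only on $d$.

(ii) Use $\zeta=\zeta_0$. Fix an integer $a$ with $2^{a-1}b\ge d+1$, so that $N_{r+a}^b\ge N_{r+1}^{d+1}$. We let different sample sizes attack different parts of the cube.

For each $r$, divide $[0,1]^d$ into $N_{r+1}^d$ closed cubes of side $1/N_{r+1}$. Assign distinct integers $n\in(N_{r+a}/2,N_{r+a}]$ to these cubes. There are enough such integers, and the ranges for different $r$ are disjoint. Let $t_n$ minimize the continuous function $\alpha_r$ on the cube assigned to $n$, and put

$$g_n=n^{-b}\,\zeta G_{\Gamma_r,t_n}/\alpha_r(t_n).$$

Then $\|g_n\|_k\le n^{-b}$ and $\|g_n\|_\infty\le Cr/N_{r+1}\to0$. Set $g_n=0$ for unassigned $n$, and also for the finitely many $n$ with $\|g_n\|_\infty>\inf_Dp$. By Eq. (14), the weights in Eq. (13) with $g=g_n$ define a $(b,1/2)$-estimator. They are nonnegative and do not depend on $\Omega$.

Let $\Omega$ be typical, and let $n$ be assigned to a cube of level $r$ that contains $v$. Then $\alpha_r(t_n)\le\alpha_r(v)$ and $\log n\le2^{r+a}$. For large $r$, Eqs. (14) and (18) give

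$$\rho_n^{-1}\,\mathbb E|\hat P(\Omega)-P(\Omega)|\ge\frac{c_02^{-ad}}{\alpha_r(v)\,\psi(N_{r+a})}.$$

The right side is unbounded by Eq. (17).

(iii) Let $\Omega$ be typical. Choose a rational $\delta>0$ with $\Omega\subset(\delta,1-\delta)^d$, and use $\zeta=\zeta_\delta$. By Eq. (17), for each $l\ge1$ there is $r=r_l\ge l$ with $\alpha_r(v)\psi(N_{r+l})\le2^{-ld}/l$. Put

$$n_l=N_{r+l},\qquad g_l=n_l^{-b}\,\zeta G_{\Gamma_r,v}/\alpha_r(v).$$

Then $\int g_l=0$ and $\|g_l\|_k\le n_l^{-b}$. For each fixed $s$,

$$\|g_l\|_{C^s}\le Cr\,N_{r+1}^{\,d+s-2^{l-1}b}\to0\qquad(l\to\infty).$$

By Eq. (18), $\rho_{n_l}^{-1}\int_\Omega g_l\ge c_0l$ for large $l$. Lemma 4 with $z_n=\rho_n$ and $\Sigma=\{1,2,\dots\}$ completes the proof. □

### 5.5 Proof of Theorem 4

*Proof.* (i) As before, assume that $\psi(n)\le\log(en)$, so that $\beta_n\to0$. For large $n$, choose $h_n=2^{-j}\in(\beta_n/2,\beta_n]$. If $N_r\le n<N_{r+1}$, then $h_n\ge n^{-1/4}/2\ge1/N_r$, so $1\le j\le2^r$. Since $2^r\le\log_2n$, Eq. (16) gives

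$$\|\mu\|_{k_{h_n}}\le C\sqrt{\log n}\,\psi(n)\,\|\mu\|_{k^\psi},\qquad\mu=\hat P-P.$$

The function $J_h(\cdot-x_0)=\pi^{-d/2}h^{-d}k_h(\cdot,x_0)$ has norm $\pi^{-d/2}h^{-d}$ in the RKHS of $k_h$. Since $p$ is Lipschitz, $\|J_h*p-p\|_\infty\le Ch$. The expected uniform error is therefore at most

$$Ch_n^{-d}\beta_n^{d+1}+Ch_n=O(\beta_n).$$

(ii) For $j\ge1$, define

$$H_{j,t}(x)=\sum_{\nu\in\{2^j,\dots,2^{j+1}-1\}^d}\ \prod_i2\cos2\pi\nu_i(t_i-x_i).$$

The first identity in Eq. (8) also holds with cosines, since only the unimodular factors $\epsilon_\nu$ change. Hence, for almost every $x_0\in(0,1)^d$ and every rational $\delta\in(0,1/2)$, the numbers

$$\alpha_j=\|\zeta_\delta H_{j,x_0}\|_k+1/j$$

are square summable. Fix such an $x_0$ and a rational $\delta>0$ with $x_0\in(\delta,1-\delta)^d$.

Fix an integer $a>(d+1)/b$. Grouping the terms of $S(\psi)$ over $2^{aj}\le n<2^{a(j+1)}$ shows that $\sum_jj^{-1}\psi(2^{aj})^{-2}=\infty$. Consequently,

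$$\liminf_{j\to\infty}\alpha_j\sqrt j\,\psi(2^{aj})=0.\tag{19}$$

For $0<\eta\le1$, put

$$g=\eta2^{-j(d+1)}\zeta_\delta H_{j,x_0},\qquad e_j=\eta2^{-j(d+1)}\alpha_j,\qquad n=\lfloor e_j^{-1/b}\rfloor.$$

Then $\int g=0$, $\|g\|_{C^1}\le C\eta$ and $g(x_0)=2^d\eta2^{-j}$. For fixed $\eta$ and large $j$, we have $\|g\|_k\le e_j\le n^{-b}\le2e_j$. Since $\alpha_j\ge1/j$, we also have $n\le2^{aj}$. It follows that

$$\Big(\frac{\beta_n}{g(x_0)}\Big)^{d+1}\le C\eta^{-d}\,\alpha_j\sqrt j\,\psi(2^{aj}).$$

Take $\eta=1/l$. By Eq. (19), we can choose $j$ so large that these bounds hold, $n\ge l$, and the right side is at most $1/l$. The resulting sequences $g_l$ and $n_l$ satisfy the hypotheses of Lemma 4 with $\Lambda g=g(x_0)$, $z_n=\beta_n$ and $\Sigma=\{1\}$. □

## 6 Conclusions

We determined what a bound on the embedding error can guarantee about rectangle probabilities and Lipschitz densities when the bounded kernel is chosen as well as possible. For rectangles and densities in a Hölder ball, the unavoidable loss is a factor $\log^d(1/\varepsilon)$ with an explicit constant, and smoothness affects only that constant. A fixed kernel pays a further factor governed by a series test. For Lipschitz densities the loss is polynomial, and the same series governs its logarithmic correction. In each case, mixtures of Gaussian kernels match the lower bounds over all of $\mathcal K$. The exact constant for sums of weights at the endpoint $b=1/2$ is not determined here.
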